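# Exact Formulations of Size Logarithmic in the Degree for One-Parameter Robust Semidefinite Programs with Supports Far from Three-Term Progressions

Claude

*Autonomous unpublished manuscript*

An exact reformulation is given for a robust semidefinite programming problem whose $m\times m$ constraint is a sparse polynomial in one uncertain parameter. Suppose that the exponents span a range of length $d$ and that no three of them come within $\delta d$ of forming a nontrivial arithmetic progression. Suppose also that the parameter interval contains the origin or is not too short. Then the semi-infinite constraint is equivalent to a semidefinite system of total size $(2m/\delta)^{O(1)}\log(2d)$. Nothing is assumed on the coefficient matrices. For most supports with $t$ terms and large degree, this size is polynomial in $m$ and $t$ and logarithmic in $d$, whereas the classical exact formulation has order about $md/2$. The proof rests on a sparse nonnegativity certificate for matrix polynomials, which is derived from a matrix dilation adapted to the constraint. The result is theoretical, since the polynomial in the size bound has a high degree.

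**Keywords:** robust semidefinite programming, linear matrix inequalities, matrix dilation, sparsity, arithmetic progressions, exactness.

## 1. Introduction

In robust semidefinite programming (robust SDP), a linear matrix inequality (LMI) has to hold for every value of an uncertain parameter. To solve such a problem, one replaces this infinite family by finitely many LMIs. With two or more parameters entering polynomially, no exact replacement exists in general [11], and approximations such as those of [9, 13] are used. With one parameter, exactness is available through the Kalman–Yakubovich–Popov lemma [10] or matrix sums of squares [6]. For an $m\times m$ constraint of degree $d$, however, the resulting LMIs have order proportional to $md$, even if only a few monomials are present.

Oishi–Isaka [9] asked how the size can be reduced when the support of the constraint is small. They covered the support by a rectilinear Steiner arborescence and built a dilated LMI on its vertices. This saves much when there are several parameters. The size is still at least linear in the degree, because the arborescence has to reach the highest exponent in unit steps, and an approximation error remains.

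In this paper, we show that both drawbacks can be removed at once for one parameter and most supports. We measure by a number $\delta$ how far the support is from containing a three-term arithmetic progression. Under a mild condition on the parameter interval, we obtain an exact formulation of size $(2m/\delta)^{O(1)}\log(2d)$. It depends only on the support, the interval, and $m$, and it is valid also when the constraint is singular at some parameter values. For a random support with $t$ terms and large degree, $1/\delta$ is typically $O(t^3)$.

The closest earlier results concern $m=1$. Averkov–Scheiderer [2] described nonnegative univariate polynomials with $t$ terms by $O(d)$ LMIs of order about $t/2$, and Scheiderer [12] extended the bound on the order to arbitrary curves. Formulations of logarithmic size are classical for trinomials through weighted geometric means [3], and are known for matrix geometric means [7]. For dense supports, the usual order cannot be lowered [1]. Matrix certificates exploiting sparsity among several variables, a different notion, are studied in [8]. The proofs in [2, 12] determine each extreme ray from its zeros. That description is not available for matrices, and we proceed differently. We borrow the dilation and its orthogonal complement from [9], adapt their scaling to the given constraint, and show that the constraint can be nearly singular only in a few short intervals.

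The paper is arranged as follows. Section 2 introduces the problem. Section 3 states the main results and constructs the exact problem. Section 4 builds the adapted dilation, and Section 5 uses it to prove exactness. Examples are given in Section 6, and Section 7 concludes.

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The Euclidean norm and the induced matrix norm are both written $|\cdot|$. An *exponential sum with exponents in $T$* is a linear combination of the functions $e^{cs}$, $c\in T$, with scalar, vector, or matrix coefficients. Constants implied by $O(1)$ are absolute.

## 2. A robust SDP problem and its support

We consider the problem

$$
P:\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad E(x)\succeq O,\quad \sum_{i=1}^tF_i(x)\theta^{a_i}\succeq O\quad(\forall\theta\in\Theta).
$$

Here $E(x)$ and $F_i(x)$ are real symmetric matrices affine in $x$, the $F_i(x)$ are $m\times m$, and $0\le a_1<\dots<a_t$ are integers with $t\ge2$. We take $\Theta=[\alpha,\beta]$ with $0\le\alpha<\beta$. An interval with negative points is split at the origin, and its negative part is reflected. Put

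$$
d:=a_t-a_1,\qquad \delta:=\min\Big\{\frac{|a_j+a_k-2a_i|}{d}\ \Big|\ i,j,k\text{ not all equal}\Big\}.
$$

When $\delta>0$, we write $N:=\lceil m/\delta\rceil+1$. Distinct exponents differ by at least $\delta d$, so $t\le N$.

**Assumption 1.**

(a) The number $\delta$ is positive.

(b) Either $\alpha=0$ or $d\log(\beta/\alpha)\ge N^{c_1}$, where $c_1\ge1$ is an absolute constant determined in the proof of Lemma 10.

We use the following matrix form of the Markov–Lukács theorem [6].

**Lemma 2.** *A symmetric matrix polynomial of degree at most $2k+1$ that is positive semidefinite on $[y_-,y_+]$ equals $(y-y_-)\Sigma_1+(y_+-y)\Sigma_2$. Here, $\Sigma_1$ and $\Sigma_2$ are sums of terms $\psi\psi^{\mathrm T}$ with vector polynomials $\psi$ of degree at most $k$.*

## 3. A reduced-size exact problem

Our main result is the following.

**Theorem 3.** *Suppose that Assumption 1 holds. Then there is a system of linear equations in $F_1,\dots,F_t$ and in at most $N^{O(1)}\log(2d)$ positive semidefinite matrix variables, each of order $N^{O(1)}$, that is solvable if and only if $\sum_iF_i\theta^{a_i}\succeq O$ on $\Theta$. The system depends only on the exponents, $m$, and $\Theta$. For $\Theta=[0,1]$, it has integer coefficients and can be constructed in time polynomial in $N$ and $\log(2a_t)$.*

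Divide the constraint by $\theta^{a_1}$ and put $s:=d\log\theta$ and $\lambda_i:=(a_i-a_1)/d$. The constraint becomes $F(s):=\sum_iF_ie^{\lambda_is}\succeq O$, where

$$
0=\lambda_1<\dots<\lambda_t=1,\qquad |\lambda_j+\lambda_k-2\lambda_i|\ge\delta\ \text{ unless } i=j=k. \tag{1}
$$

With an absolute integer constant $c_2$, to be chosen in Section 5, let

$$
K:=N^{c_2},\qquad \tau:=\frac1{32N},\qquad h:=\frac{\tau}{2K}.
$$

Let $T$ consist of those numbers in $[-2,2]$ that are sums of an integer multiple of $h$ and at most 40 numbers of the form $\pm\lambda_i/4$. Then $|T|\le N^{O(1)}$. The core of Theorem 3 is the next certificate, which is valid for real exponents.

**Theorem 4.** *Let real numbers $\lambda_i$ satisfy* (1)*, and let $\mathcal I$ be a closed interval, possibly unbounded, of length at least $N^{c_1}$. Then $F(s)\succeq O$ on $\mathcal I$ if and only if $F$ is a finite sum of terms*

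$$
f(s)\psi(s)\psi(s)^{\mathrm T}, \tag{2}
$$

*where the scalar $f$ and the vector $\psi$ are exponential sums with exponents in $T$, and $f\ge0$ on $\mathcal I$.*

Theorem 4 is proved in Sections 4 and 5. To express the scalar factors $f$, we combine the extreme-ray argument of [2] with knot insertion as used for B-splines [4].

**Lemma 5.** *Let $T'\subset\mathbb Z$ have $k+1\ge2$ elements and diameter $D$. Let $\mathcal A$ be the set of pairs $(j,g)$ such that $g\le D$ is a power of two, $j\in g\mathbb Z$, and $\operatorname{dist}(j,T')\le2kg$. Let $0\le y_-<y_+$. Every Laurent polynomial supported in $T'$ and nonnegative on $(y_-,y_+]$ has the form $\sum_{(j,g)\in\mathcal A}y^jp_{j,g}(y^g)$, where $p_{j,g}$ has degree at most $k$ and is nonnegative on $[y_-^g,y_+^g]$.*

*Proof.* It suffices to treat a generator $f$ of an extreme ray. Let its support $U_0$ have $l+1$ elements. The case $l=0$ is trivial. Otherwise, $f$ has $l$ positive zeros $y_1,\dots,y_l$ in $[y_-,y_+]$, counted with multiplicity. Indeed, if it had fewer, a nonproportional polynomial supported in $U_0$ would share these zeros. Its modulus would be bounded by a multiple of $f$, contradicting extremality.

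For any set $U$ of $l+1$ integers, let $f_U$ be the monic Laurent polynomial supported in $U$ with these zeros. By Descartes' rule, it is unique, has no other positive zeros, and has nonzero coefficients of alternating signs.

Insert a new integer between $\min U$ and $\max U$. Delete the smallest element to get $U^+$, or the largest to get $U^-$. Then $f_U-f_{U^+}$ is a multiple of $f_{U^-}$, and the lowest coefficients show that the multiple is positive. By repetition, if $U\subset T'\cup g\mathbb Z$, then $f_U$ is a nonnegative combination of polynomials $f_{U'}$, where $U'$ consists of consecutive points of $T'\cup g\mathbb Z$ in $[\min U,\max U]$.

Apply this to $U_0$ with the largest $g$. Keep the sets $U'$ contained in $g\mathbb Z$, and refine the others with $g/2$. A set that is refined meets $T'$ and has diameter at most $kg$. The process ends at $g=1$, and every set kept is $\{j,j+g,\dots,j+lg\}$ with $(j,g)\in\mathcal A$. Its polynomial is $y^j\prod_i(y^g-y_i^g)$, which has the same sign as $f_{U_0}$ for $y>0$. □

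*Proof of Theorem 3.* Put $y:=\theta^{h/4}$, which ranges over an interval $[y_-,y_+]$. Exponential sums with exponents in $T$ become Laurent polynomials in $y$ supported in $T':=(4d/h)T\subset\mathbb Z$. Let $V_g(y)$ be the block column of the matrices $y^{a+lg}I_m$ for $a\in T'$ and $0\le l<|T|$. Consider the identity

$$
\sum_{i=1}^tF_i\,y^{4(a_i-a_1)/h}=\sum_{(j,g)\in\mathcal A}y^j\,V_g(y)^{\mathrm T}\big[(y^g-y_-^g)X_{j,g}+(y_+^g-y^g)X'_{j,g}\big]V_g(y) \tag{3}
$$

with $X_{j,g},X'_{j,g}\succeq O$. It implies the constraint, by continuity if $\theta=0$. Conversely, Theorem 4 and Lemmas 5 and 2 produce (3) from the constraint.

Comparing coefficients gives the linear system. The variables have order at most $m|T|^2$, and $|\mathcal A|\le4|T|^2(1+\log_2(16d/h))$. For $\Theta=[0,1]$, we have $y_-=0$ and $y_+=1$. □

Thus $P$ is equivalent to the usual SDP obtained by substituting $F_i(x)$ into (3).

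## 4. A dilation adapted to the constraint

Fix $F\succeq O$ on a compact interval $\mathcal I$ of length at least $N^{c_1}$. After removing the common kernel of the $F_i$, we may assume that $v^{\mathrm T}Fv\not\equiv0$ for every $v\ne0$. In this section, $C$ denotes a number between $1$ and $\exp(N^{O(1)})$. It may change from line to line, but does not depend on $F$, $\mathcal I$, or $K$.

We first compare $F$ with a sum having positive definite coefficients. The argument resembles the use of indefinite Lyapunov functions for exponential dichotomies [5].

**Lemma 6.** *There are positive definite $A_1,\dots,A_t$ such that $W(s):=\sum_kA_ke^{\lambda_ks}$ has the following properties.*

(i) $\pm F_ie^{\lambda_is}\preceq CW(s)$ *for all $s\in\mathbb R$.*

(ii) $v^{\mathrm T}W(s)v\le C\sum_i|v^{\mathrm T}F_iv|e^{\lambda_is}$ *for all $s\in\mathcal I$.*

(iii) *If $ww^{\mathrm T}e^{\lambda_ks}\preceq W(s)$ on $\mathcal I$, then $ww^{\mathrm T}\preceq CA_k$.*

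*Proof.* For $s\in\mathcal I$, put $W_0(s):=\sum_{j=1}^tF(\min\{s,\max\mathcal I-t\}+j)$ and $|v|_s^2:=v^{\mathrm T}W_0(s)v$. The Vandermonde matrix of the $\delta$-separated nodes $e^{\lambda_i}$ has an inverse of norm at most $C$. Hence

$$
\pm F_ie^{\lambda_is}\preceq CW_0(s),\qquad |v|_s^2\le C\sum_i|v^{\mathrm T}F_iv|e^{\lambda_is}. \tag{4}
$$

In particular, $W_0$ is positive definite, and

$$
W_0(s)\preceq CW_0(s'),\qquad W_0(s')\preceq Ce^{s'-s}W_0(s)\qquad(s\le s'). \tag{5}
$$

The set $\mathcal B_k:=\{w\mid ww^{\mathrm T}e^{\lambda_ks}\preceq W_0(s)\text{ on }\mathcal I\}$ is a symmetric convex body. By John's theorem, it contains an ellipsoid $\{w\mid ww^{\mathrm T}\preceq A_k\}$ and is contained in $\sqrt m$ times this ellipsoid. Then $W\preceq tW_0$ on $\mathcal I$, which gives (ii) and (iii).

We claim that $W_0\preceq CW$ on $\mathcal I$. Translate $s$ so that the point in question is $0$, and let $v^{\mathrm T}W(0)v\le1/m$. Then $v$ lies in the polar of each $\mathcal B_k$, which is the convex hull of the sets $\{v'\mid|v'|_s\le e^{\lambda_ks/2}\}$, $s\in\mathcal I$. So there are finite decompositions

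$$
v=\sum_jv_{kj},\qquad\sum_j|v_{kj}|_{s_{kj}}e^{-\lambda_ks_{kj}/2}\le1 .
$$

Let $v_k^-$ be the sum of the $v_{kj}$ with $s_{kj}\le0$. By (5), $|v-v_1^-|_0\le C$ and $|v_t^-|_0\le C$. It remains to bound $|v_k^--v_{k+1}^-|_0$.

List the vectors $v_{kj}$ and $-v_{k+1,j}$ as $x_1,\dots,x_r$, in the order of their points $s_1\le\dots\le s_r$. Include a zero vector at the point $0$, after all other vectors whose points are nonpositive. The partial sums $y_j$ satisfy $y_0=y_r=0$, and $v_k^--v_{k+1}^-$ is the one ending at the included zero vector. Put

$$
\omega(s):=\max\{e^{\lambda_ks/2},e^{\lambda_{k+1}s/2}\},\qquad \mu:=\max_j\frac{|y_j|_{s_j}}{\omega(s_j)},\qquad\kappa_j:=\frac{|x_j|_{s_j}}{\omega(s_j)}.
$$

Then $\sum_j\kappa_j\le2$, and (4) gives

$$
|y_j^{\mathrm T}F_iy_j-y_{j-1}^{\mathrm T}F_iy_{j-1}|\le C(\mu+1)\kappa_j\,e^{-\lambda_is_j}\omega(s_j)^2.
$$

The function $e^{-\lambda_is}\omega(s)^2$ is nondecreasing for $i\le k$ and nonincreasing for $i>k$. Sum from the left end in the first case and from the right end in the second. This yields $|y_j^{\mathrm T}F_iy_j|e^{\lambda_is_j}\le C(\mu+1)\omega(s_j)^2$. By (4), $\mu^2\le C(\mu+1)$, so $\mu\le C$. The claim follows, and with it (i) on $\mathcal I$.

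Finally, (5) and the choice of $A_k$ give $W_0(s_+)\preceq CA_te^{s_+}$ and $W_0(s_-)\preceq CA_1$ at the right and left endpoints $s_\pm$ of $\mathcal I$. Together with (4), these extend (i) to $\mathbb R$. □

Let $M(s)$ be the $tm\times m$ matrix with blocks $M_k(s):=A_k^{1/2}e^{\lambda_ks/2}$, so that $M^{\mathrm T}M=W$. Let $\Pi(s)$ be the orthogonal projection onto its range, and $Q_k$ the projection onto the $k$th block.

As in [9], we build an orthogonal complement along a graph, here the path $1\to2\to\dots\to t$. For the arc $(k-1,k)$, simultaneous diagonalization gives a basis of $m$ vectors $w_\nu$ and real numbers $\sigma_\nu$ with

$$
A_j=\sum_\nu w_\nu w_\nu^{\mathrm T}e^{-\lambda_j\sigma_\nu}\qquad(j=k-1,k).
$$

Different arcs receive different indices, so $\nu$ takes $(t-1)m$ values in all. Put $u_\nu:=s-\sigma_\nu$ and $\eta_\nu:=(\lambda_k-\lambda_{k-1})/4\ge\delta/4$. There are constant unit vectors $b_\nu^-$ in block $k-1$ and $b_\nu^+$ in block $k$ such that

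$$
M^{\mathrm T}b_\nu^-=w_\nu e^{\lambda_{k-1}u_\nu/2},\qquad M^{\mathrm T}b_\nu^+=w_\nu e^{\lambda_ku_\nu/2}. \tag{6}
$$

The matrix $H(s)$ with columns $H_\nu:=e^{-\eta_\nu u_\nu}b_\nu^+-e^{\eta_\nu u_\nu}b_\nu^-$ therefore satisfies $M^{\mathrm T}H=O$. Define

$$
\gamma(z):=\sum_\nu\min\{|z^{\mathrm T}b_\nu^-|,|z^{\mathrm T}b_\nu^+|\},\qquad\chi(s):=\sum_\nu e^{-\delta|u_\nu|/2}.
$$

By (6), $\gamma(z)\le\chi(s)|z|$ for $z$ in the range of $M(s)$.

**Lemma 7.** *Let $s\in\mathbb R$.*

(i) *If $M^{\mathrm T}\xi=0$, then $\xi=\sum_\nu c_\nu H_\nu$ with $|c_\nu|\le C|\xi|e^{-\eta_\nu|u_\nu|}$.*

(ii) *If $z$ is in the range of $M$, then $|(I-\Pi)Q_jz|\le C\gamma(z)$ for each $j$.*

*Proof.* Let $|\xi|=1$. For the arc $(k-1,k)$, put

$$
w^{(k)}:=\sum_{j\ge k}M_j^{\mathrm T}\xi_j=-\sum_{j<k}M_j^{\mathrm T}\xi_j .
$$

The matrix $w^{(k)}w^{(k)\mathrm T}$ is bounded by both $\sum_{j\ge k}A_je^{\lambda_js}$ and $\sum_{j<k}A_je^{\lambda_js}$. Use the first bound for $s'\ge s$ and the second for $s'\le s$. For $l=k-1,k$ and all $s'$, we get $w^{(k)}w^{(k)\mathrm T}e^{\lambda_l(s'-s)}\preceq W(s')$.

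By Lemma 6(iii), the coefficient of $w_\nu$ in $w^{(k)}$ has modulus at most $C\min_le^{\lambda_lu_\nu/2}$. Write it as $c_\nu e^{(\lambda_{k-1}+\lambda_k)u_\nu/4}$. Then $c_\nu$ has the stated bound. Multiplying the $j$th block of $\sum_\nu c_\nu H_\nu$ by the invertible matrix $M_j^{\mathrm T}$ gives $w^{(j)}-w^{(j+1)}=M_j^{\mathrm T}\xi_j$, where $w^{(1)}=w^{(t+1)}=0$. This proves (i).

By (6), $e^{-\eta_\nu|u_\nu|}|H_\nu^{\mathrm T}Q_jz|$ is at most the $\nu$th term of $\gamma(z)$. Thus $|\xi^{\mathrm T}Q_jz|\le C\gamma(z)$ for every unit $\xi$ as in (i), which is (ii). □

We call $\ell(s)=e^{\eta u_\nu}b_\nu^-$ or $\ell(s)=e^{-\eta u_\nu}b_\nu^+$ a *local vector* with index $\nu$ and *rate* $\eta$ if $\delta/8\le\eta\le2\eta_\nu-\delta/8$. On the range of $M(s)$, such a vector defines a functional whose norm decays exponentially away from $\sigma_\nu$. The absence of progressions enters through the next lemma.

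**Lemma 8.** *For each $i$, we have $F_ie^{\lambda_is}=M^{\mathrm T}G_iM$ with*

$$
G_i(s)=X_i+\sum\big(\ell(s)\xi^{\mathrm T}+\xi\ell(s)^{\mathrm T}\big).
$$

*Here $X_i=Q_iX_iQ_i$ is constant and symmetric with $|X_i|\le C$. The sum has at most $tm$ terms. In each, $\xi$ is constant with $|\xi|\le C$, and $\ell$ is local with a rate of the form $|\lambda_i-\lambda_j/2-\lambda_k/2|\in[\delta/2,\eta_\nu]$.*

*Proof.* For $i=t$, letting $s\to\infty$ in Lemma 6(i) gives $\pm F_t\preceq CA_t$, so $X_t$ alone suffices.

Let $i<t$. Put $\pi_j:=A_je^{\lambda_js}W^{-1}$ and

$$
\Psi(s):=\sum_{\lambda_j+\lambda_k>2\lambda_i}\pi_jF_i\pi_k^{\mathrm T}.
$$

As $s\to-\infty$, we have $\pi_1\to I$ and the other $\pi_j$ tend to $O$. As $s\to\infty$, the same holds with $\pi_t$. Hence $F_i=\int_{\mathbb R}\Psi'\,ds$.

With $\Lambda:=\sum_j\lambda_jQ_j/2$, differentiation gives

$$
\pi_j'=2M^{\mathrm T}Q_j(I-\Pi)\Lambda MW^{-1}.
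$$

The matrix $\Phi:=MW^{-1}F_ie^{\lambda_is}W^{-1}M^{\mathrm T}$ has norm at most $C$ by Lemma 6(i), and its columns lie in the range of $M$. The two parts of Lemma 7 give

$$
(I-\Pi)\Lambda\Phi=\sum_\nu H_\nu c_\nu^{\mathrm T},\qquad|c_\nu|\le C\chi(s)e^{-\eta_\nu|u_\nu|},
$$

where the $c_\nu$ are now vectors.

For each $k$, let $\kappa$ be the least $j$ with $\lambda_j+\lambda_k>2\lambda_i$. Then $\Psi'$ is the sum over $k$ of the matrices

$$
2e^{-\lambda_is}M^{\mathrm T}\Big(\sum_{j\ge\kappa}Q_j\Big)\sum_\nu H_\nu c_\nu^{\mathrm T}Q_kM \tag{7}
$$

and their transposes. There is no contribution if $\kappa=1$ or if $\kappa$ does not exist. Otherwise, only the indices $\nu$ of the arc $(\kappa-1,\kappa)$ contribute, and $c:=\lambda_i-\lambda_k/2$ lies in $[\lambda_{\kappa-1}/2,\lambda_\kappa/2)$. By (6), the matrix (7) equals $\sum_\nu w_\nu e^{-c\sigma_\nu}\xi_{k\nu}(s)^{\mathrm T}M(0)$, where $\xi_{k\nu}(s)$ lies in block $k$ and

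$$
|\xi_{k\nu}(s)|\le 2e^{((\lambda_{\kappa-1}+\lambda_\kappa)/4-c)u_\nu}|c_\nu|\le C\chi(s).
$$

Since $\int\chi\le4tm/\delta$, integration expresses $F_ie^{\lambda_is}$ as a sum of terms $w_\nu e^{cu_\nu}\xi^{\mathrm T}M(s)$ and their transposes, with $\xi$ in block $k$ and $|\xi|\le C$.

If $k=i$, then $\kappa=i+1$ and $w_\nu e^{cu_\nu}=M^{\mathrm T}b_\nu^-$. These terms form $X_i$. If $k\ne i$, then (1) places $c$ at distance at least $\delta/2$ from both ends of its interval. Using the nearer end in (6), we write $w_\nu e^{cu_\nu}=M^{\mathrm T}\ell$ as required. □

**Lemma 9.** *For $s\in\mathcal I$ and $z=M(s)v$, we have $|z|^2\le C\big(v^{\mathrm T}F(s)v+\gamma(z)^2\big)$.*

*Proof.* We may assume that $|z|=1$ and $\gamma:=\gamma(z)\le1$. For $\ell$ in Lemma 8, $|z^{\mathrm T}\ell|$ is a geometric mean of $|z^{\mathrm T}b_\nu^-|$ and $|z^{\mathrm T}b_\nu^+|$ with both weights at least $\delta$. Thus

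$$
|v^{\mathrm T}F_iv\,e^{\lambda_is}-z^{\mathrm T}X_iz|\le C\gamma(z)^\delta. \tag{8}
$$

The same estimate holds for every vector of norm at most one in the range of $M$.

Apply it to $\Pi Q_jz=:Mv_j$. By Lemma 7(ii), this vector is within $C\gamma$ of $Q_jz$, and $\gamma(Q_jz)=0$. Hence, up to an error $C\gamma^\delta$, the number $v_j^{\mathrm T}F_iv_je^{\lambda_is}$ equals $z^{\mathrm T}X_jz$ for $i=j$ and zero otherwise. Now $F(s)\succeq O$ and Lemma 6(ii) give, respectively,

$$
z^{\mathrm T}X_jz\ge-C\gamma^\delta,\qquad|Q_jz|^2\le C|z^{\mathrm T}X_jz|+C\gamma^\delta .
$$

So $z^{\mathrm T}X_jz\ge|Q_jz|^2/C-C\gamma^\delta$. Summing over $j$ and using (8), we get $v^{\mathrm T}Fv\ge1/C-C\gamma^\delta$. Therefore either $v^{\mathrm T}Fv\ge1/(2C)$ or $\gamma\ge(2C^2)^{-1/\delta}$. Both bounds are of the form $\exp(-N^{O(1)})$. □

**Lemma 10.** *There are points $\zeta_1,\dots,\zeta_J\in\mathcal I$, repetitions allowed, with $J\le N^{O(1)}$ such that*

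$$
F(s)\succeq C^{-1}\prod_{j=1}^J\min\{1,|s-\zeta_j|\}\;W(s)\qquad(s\in\mathcal I).
$$

*Proof.* By Lemma 9, there is $\rho=N^{O(1)}$ such that $F(s)\succeq W(s)/C$ whenever $s\in\mathcal I$ and all $|u_\nu|\ge\rho$. The rest of $\mathcal I$ has at most $tm$ components, each of length at most $\rho_1:=2tm\rho$. Choose $c_1$ so that $N^{c_1}>\rho_1$. Then every component has an endpoint $s_0$ at which $F(s_0)\succeq W(s_0)/C$.

Normalize $W(s_0)=I$ by a congruence. On the complex disk $|s-s_0|\le4\rho_1$, Lemma 6(i) gives $|F(s)|\le C$ and $|\det F(s)|\le C$, while $\det F(s_0)\ge1/C$. By Jensen's formula, $\det F$ has $N^{O(1)}$ zeros $\zeta$ in the disk of radius $2\rho_1$.

Divide $\det F$ by the Blaschke product of these zeros in that disk. The quotient has no zeros, is bounded by $C$, and has modulus at least $1/C$ at $s_0$. Harnack's inequality then gives

$$
|\det F(s)|\ge C^{-1}\prod_\zeta\min\{1,|s-\zeta|\}\qquad(|s-s_0|\le\rho_1).
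$$

On the component, the least eigenvalue of $F$ is at least $\det F/C$, and $W\preceq CI$. Replace each $\zeta$ by the nearest point of $\mathcal I$, and collect the points from all components. □

## 5. Exactness of the certificate

In this section, we prove Theorem 4. We take $c_2$ so large that $K\ge J$, and we now allow $C$ to be as large as $K^{N^{O(1)}}$, with the implied constant independent of $c_2$. Put $\epsilon:=4^{J-K}$. Only finitely many constants $C$ occur below, so an absolute choice of $c_2$ ensures

$$
C\sqrt\epsilon\le1/2 \tag{9}
$$

for all of them. Define

$$
B(s):=\prod_j|\tanh h(s-\zeta_j)|,\qquad q_\nu(s):=\prod_j\frac{\sinh h(s-\zeta_j)}{\cosh h(\sigma_\nu-\zeta_j)} .
$$

Lemma 10 and the inequality $2Jh\le\tau$ give

$$
F\succeq B^2W/C\ \text{ on }\mathcal I,\qquad B^2e^{-\tau|u_\nu|}\le q_\nu^2\le B^2e^{\tau|u_\nu|}. \tag{10}
$$

A *grid sum* is an exponential sum with exponents in $h\mathbb Z\cap[-2,2]$. We need two ways of replacing a function by a grid sum with an error that vanishes at the points $\zeta_j$. In both, we abbreviate $u_\nu$ to $u$.

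**Lemma 11.** *For each $\nu$ and $c\in[-1,1]$, there is an exponential sum $r$ such that $e^{cu}(1-r)$ is a grid sum with exponents in $[c-3\tau,c+3\tau]$ and*

$$
|r|\le\epsilon q_\nu^2e^{\tau|u|}\le\epsilon B^2e^{2\tau|u|}.
$$

*Proof.* Put $y:=e^{2hu}$ and $y_j:=e^{2h(\zeta_j-\sigma_\nu)}$. Let $a$ be the fractional part of $c/(2h)$. If $a=0$, take $r=0$. Otherwise, define

$$
R(y):=(y+y^{-1}-2)^K\prod_j\Big(\frac y{y_j}+\frac{y_j}y-2\Big),\qquad
y^ar:=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{x^{a-1}y}{x+y}\,\frac{R(y)}{R(-x)}\,dx .
$$

Without the last factor, the right-hand side equals $y^a$. Since $x+y$ divides $R(-x)-R(y)$, the function $y^a(1-r)$ is a Laurent polynomial in $y$ with exponents of modulus at most $K+J$. This gives the first assertion, and also $|r|\le|R(y)|/\inf_{x>0}|R(-x)|$.

We have $|R(y)|\le4^Je^{\tau|u|}\prod_j\sinh^2h(s-\zeta_j)$. In $R(-x)$, pair each of the $J$ factors with one of the first $K$ factors and use $\cosh\phi'\le2\cosh\phi\,\cosh(\phi-\phi')$. This gives $|R(-x)|\ge4^K\prod_j\cosh^2h(\sigma_\nu-\zeta_j)$, and the bound follows. □

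A function on $\mathcal I$ is *tame* if its derivatives of orders $0,\dots,J$ are bounded by $C$. Sums, products, and inverses of norm at most $C$ preserve tameness.

**Lemma 12.** *For each $\nu$ and each tame scalar $\varphi$, there is $p=\sum_{|j|\le2J}p_je^{jhu}$ with $|p_j|\le C$ and $|\varphi-p|\le CBe^{\tau|u|}$ on $\mathcal I$.*

*Proof.* We use Newton interpolation. Let $f_j$ be the $j$th factor of $q_\nu$. It is a combination of $e^{\pm hu}$ with coefficients of modulus at most one.

Start with $\varphi_0:=\varphi$, and suppose that the derivatives of $\varphi_j$ up to order $J-j$ are bounded by $C_je^{jh|u|}$. Let $g_j$ be the multiple of $e^{\pm jhu}$ that agrees with $\varphi_j$ at $\zeta_{j+1}$, the sign being that of $\zeta_{j+1}-\sigma_\nu$. Its coefficient has modulus at most $C_j$.

Put $\varphi_{j+1}:=(\varphi_j-g_j)/f_{j+1}$. It satisfies the induction hypothesis with $C_{j+1}=(J/h)^{O(J)}C_j$. For $|s-\zeta_{j+1}|\ge1$, this holds because the derivatives of $1/f_{j+1}$ are bounded by $(J/h)^{O(J)}e^{h|u|}$. For $|s-\zeta_{j+1}|\le1$, the same bound holds for $(s-\zeta_{j+1})/f_{j+1}$, and $(\varphi_j-g_j)/(s-\zeta_{j+1})$ is an average of $(\varphi_j-g_j)'$.

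Now $p:=\sum_{j<J}g_jf_1\cdots f_j$ satisfies $\varphi-p=\varphi_Jq_\nu$. □

Let $\mathcal C$ be the cone generated by the terms (2). It is closed, because $\int_{\mathcal I}\operatorname{tr}$ is positive on the compact set of generators with normalized $f$ and $\psi$. So it suffices to prove $\mathcal L(F)\ge0$ for every linear functional $\mathcal L$ that is nonnegative on $\mathcal C$. Fix such an $\mathcal L$, and apply it to a nonsymmetric matrix through its symmetric part.

If a $tm\times tm$ grid sum $\Phi$ is positive semidefinite on $\mathcal I$, then $M^{\mathrm T}\Phi M\in\mathcal C$ by Lemma 2 in the variable $e^{hs}$. By conic duality, there are finitely many pairs $(s,z)\in\mathcal I\times\mathbb R^{tm}$ such that

$$
\mathcal L(M^{\mathrm T}\Phi M)=\langle z^{\mathrm T}\Phi(s)z\rangle\quad\text{for every grid sum }\Phi,
$$

where $\langle\cdot\rangle$ denotes summation over these pairs. For any exponential sum $\Phi$, put

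$$
\Delta[\Phi]:=\mathcal L(M^{\mathrm T}\Phi M)-\langle z^{\mathrm T}\Phi z\rangle .
$$

Let $\widehat F:=MW^{-1}FW^{-1}M^{\mathrm T}$, and define three nonnegative numbers:

$$
\mathcal E:=\langle z^{\mathrm T}\widehat Fz\rangle,\qquad\mathcal H:=\langle|H^{\mathrm T}z|^2\rangle,\qquad
\mathcal S:=\sum_\nu\Big\langle q_\nu^2\big(e^{\tau u_\nu}(z^{\mathrm T}b_\nu^-)^2+e^{-\tau u_\nu}(z^{\mathrm T}b_\nu^+)^2\big)\Big\rangle .
$$

We will show that $\mathcal L(F)$ differs from $\mathcal E$ by at most $\mathcal E/2$.

From now on, the rate of a local vector is $\eta_\nu$, a multiple of $h$, or a rate from Lemma 8. Modulo $h$, each is a sum of at most eight numbers $\pm\lambda_i/4$. Consequently, all scalars $f$ and vectors $\psi$ to which we apply positivity of $\mathcal L$ have exponents in $T$.

**Lemma 13.** *Let $\ell$ and $\ell'$ be local vectors, let $\ell$ have index $\nu$, and put $u:=u_\nu$ and $\psi:=M^{\mathrm T}\ell$.*

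(i) $\mathcal L(f\psi\psi^{\mathrm T})\le\mathcal S$ *if $f\le B^2e^{4\tau|u|}$ and $f\psi\psi^{\mathrm T}$ has exponents in $T$.*

(ii) $\langle B^2e^{4\tau|u|}(z^{\mathrm T}\ell)^2\rangle\le2\mathcal S$.

(iii) $|\Delta[\ell\ell'^{\mathrm T}]|\le4\epsilon\mathcal S$.

(iv) $\mathcal S\le C\mathcal E$ *and* $\mathcal H\le C\epsilon\mathcal E$.

*Proof.* (i) Let $\nu$ belong to the arc $(k-1,k)$. Since $\tau\in h\mathbb Z$, the $\nu$th term of $\mathcal S$ equals

$$
\mathcal L\Big(q_\nu^2\big(e^{(\lambda_{k-1}+\tau)u}+e^{(\lambda_k-\tau)u}\big)w_\nu w_\nu^{\mathrm T}\Big). \tag{11}
$$

We have $\psi\psi^{\mathrm T}=e^{cu}w_\nu w_\nu^{\mathrm T}$ with $c\in[\lambda_{k-1}+8\tau,\lambda_k-8\tau]$. By (10), the scalar factor in (11) dominates $fe^{cu}$, so the difference of the two matrices lies in $\mathcal C$.

(ii) Write $\ell=e^{\eta u}b$, with $\eta$ of either sign and $b$ constant. By (10),

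$$
B^2e^{4\tau|u|+2\eta u}\le q_\nu^2(e^{c_-u}+e^{c_+u}),
$$

where $c_\pm$ are the numbers $2\eta\pm5\tau$ rounded outward to $h\mathbb Z$. Each matrix $q_\nu^2e^{c_\pm u}bb^{\mathrm T}$ is a grid sum. Its contribution can therefore be evaluated by $\mathcal L$, and it is at most (11) as in (i).

(iii) The matrix $\ell\ell'^{\mathrm T}$ is a constant matrix times $e^{cu}$ for some $|c|\le1$. Take $r$ from Lemma 11, so that $\Delta[\ell\ell'^{\mathrm T}]=\Delta[r\ell\ell'^{\mathrm T}]$. By (ii) and the Cauchy–Schwarz inequality,

$$
|\langle r\,(z^{\mathrm T}\ell)(z^{\mathrm T}\ell')\rangle|\le2\epsilon\mathcal S.
$$

Let $\nu'$ be the index of $\ell'$ and put $\psi':=M^{\mathrm T}\ell'$. Put $f:=\epsilon q_\nu^2(e^{\tau u}+e^{-\tau u})\ge|r|$. Let $g:=e^{\tau u}$ if $\sigma_{\nu'}\ge\sigma_\nu$, and $g:=e^{-\tau u}$ otherwise. This choice gives

$$
fg^2\le2\epsilon B^2e^{4\tau|u_\nu|},\qquad fg^{-2}\le2\epsilon B^2e^{4\tau|u_{\nu'}|}.
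$$

The four terms (2) formed from the scalars $f\pm r$ and the vectors $g\psi\pm g^{-1}\psi'$ lie in $\mathcal C$. Adding them in pairs and using (i), we get

$$
2|\mathcal L(r\psi\psi'^{\mathrm T})|\le\mathcal L\big(fg^2\psi\psi^{\mathrm T}+fg^{-2}\psi'\psi'^{\mathrm T}\big)\le4\epsilon\mathcal S .
$$

(iv) Each $H_\nu$ is a difference of local vectors, and $M^{\mathrm T}H=O$. Hence $\mathcal H=-\Delta[HH^{\mathrm T}]\le C\epsilon\mathcal S$.

The definition of $H_\nu$ shows that

$$
\max\{1,e^{\mp\eta_\nu u_\nu}\}\,|z^{\mathrm T}b_\nu^\pm|\le|z|+|H^{\mathrm T}z|.
$$

By (10) and $\tau\le\eta_\nu$, it follows that $\mathcal S\le C\langle B^2|z|^2\rangle+C\mathcal H$. Moreover, $B^2|\Pi z|^2\le Cz^{\mathrm T}\widehat Fz$ by (10), and $|(I-\Pi)z|\le C|H^{\mathrm T}z|$ by Lemma 7(i). Thus $\mathcal S\le C(\mathcal E+\mathcal H)$, and (9) finishes the proof. □

We next record which functions are tame. The matrix $\widehat H$ with columns $H_\nu/\cosh\eta_\nu u_\nu$ is tame, and its singular values are at least $1/C$ by Lemma 7(i). Hence

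$$
I-\Pi=\widehat H(\widehat H^{\mathrm T}\widehat H)^{-1}\widehat H^{\mathrm T}
$$

is tame and equals $H$ times a tame matrix. Also,

$$
e^{\eta u_\nu}b_\nu^-=\frac{e^{\eta u_\nu}(b_\nu^-+b_\nu^+)-e^{(\eta+\eta_\nu)u_\nu}H_\nu}{1+e^{2\eta_\nu u_\nu}},
$$

and there is a symmetric formula for $b_\nu^+$. So a local vector of rate at most $\eta_\nu$ is a tame vector plus $H$ times a tame vector.

By Lemma 8, $G:=\sum_iG_i$ therefore has the dilated form $G_0+HY^{\mathrm T}+YH^{\mathrm T}$ with $G_0$ and $Y$ tame. It follows that $\widehat F=\Pi G_0\Pi$ is tame. Since $G_0-\Pi G_0\Pi=(I-\Pi)G_0+\Pi G_0(I-\Pi)$, there are tame vectors $\xi_\nu$ with

$$
z^{\mathrm T}Gz=z^{\mathrm T}\widehat Fz+\sum_\nu(z^{\mathrm T}H_\nu)(z^{\mathrm T}\xi_\nu). \tag{12}
$$

**Lemma 14.** *For every tame vector $\xi$, there is a grid sum $\xi^\flat$ such that $\langle(z^{\mathrm T}(\xi-\xi^\flat))^2\rangle\le C\mathcal E$. It is a linear combination of local vectors whose coefficients have total modulus at most $C$.*

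*Proof.* Fix $\eta\in h\mathbb Z\cap[3\delta/16,\delta/4]$ and put $\ell_\nu:=e^{\eta u_\nu}b_\nu^-$. On the range of $M$, we have $\gamma(z)\le\sum_\nu|z^{\mathrm T}\ell_\nu|$. By Lemma 9, the tame matrix

$$
\Gamma:=\widehat F+(I-\Pi)+\sum_\nu\Pi\ell_\nu\ell_\nu^{\mathrm T}\Pi
$$

satisfies $\Gamma\succeq I/C$ on $\mathcal I$. The vectors $\varphi_\nu:=\Gamma^{-1}\Pi\ell_\nu$ are tame, and

$$
z-\sum_\nu\varphi_\nu\,\ell_\nu^{\mathrm T}z=\Gamma^{-1}\big(\widehat Fz+(I-\Pi)z\big)-\sum_\nu\varphi_\nu\,\ell_\nu^{\mathrm T}(I-\Pi)z .
$$

We have $|\ell_\nu^{\mathrm T}(I-\Pi)z|\le C|H^{\mathrm T}z|$ by the decomposition of $\ell_\nu$ above. So the squared norm of the right-hand side is at most $C(z^{\mathrm T}\widehat Fz+|H^{\mathrm T}z|^2)$.

Let $p_\nu$ be the grid sum given by Lemma 12 for $\xi^{\mathrm T}\varphi_\nu$ and the index $\nu$, and put $\xi^\flat:=\sum_\nu p_\nu\ell_\nu$. Its terms are local because $2Jh\le\tau\le\delta/32$. By Lemma 13(ii), the quantity to be estimated is at most $C(\mathcal E+\mathcal H+\mathcal S)$. Lemma 13(iv) now applies. □

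*Proof of Theorem 4.* Sufficiency is clear. For necessity, first let $\mathcal I$ be compact. By (12),

$$
\mathcal L(F)=\mathcal E+\sum_\nu\big\langle(z^{\mathrm T}H_\nu)(z^{\mathrm T}\xi_\nu)\big\rangle+\Delta[G]. \tag{13}
$$

Since $M^{\mathrm T}H_\nu=0$, the $\nu$th term of the sum equals

$$
\big\langle(z^{\mathrm T}H_\nu)\,z^{\mathrm T}(\xi_\nu-\xi_\nu^\flat)\big\rangle-\Delta[H_\nu\xi_\nu^{\flat\mathrm T}].
$$

By Lemmas 13 and 14, its modulus is at most $C\sqrt{\mathcal H\mathcal E}+C\epsilon\mathcal S\le C\sqrt\epsilon\,\mathcal E$.

The constant part of $G$ is a grid sum and does not contribute to $\Delta[G]$. For a term $\ell\xi^{\mathrm T}$ from Lemma 8, take $r$ from Lemma 11 so that $(1-r)\ell$ is a grid sum. Because $\xi-\xi^\flat$ is also a grid sum,

$$
\Delta[\ell\xi^{\mathrm T}]=\Delta[\ell\xi^{\flat\mathrm T}]+\Delta[r\ell(\xi-\xi^\flat)^{\mathrm T}].
$$

The first term has modulus at most $C\epsilon\mathcal E$ by Lemma 13. The second is the difference of two positive semidefinite bilinear forms, one defined by $\mathcal L$ and one by $\langle\cdot\rangle$, evaluated at $r\ell$ and $\xi-\xi^\flat$. In both forms, the square of $r\ell$ is at most $2\epsilon^2\mathcal S$ by Lemma 13(i) and (ii). The two forms agree on the square of $\xi-\xi^\flat$, which is at most $C\mathcal E$. The Cauchy–Schwarz inequality gives $|\Delta[G]|\le C\epsilon\mathcal E$.

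By (13) and (9),

$$
\mathcal L(F)\ge(1-C\sqrt\epsilon)\,\mathcal E\ge0.
$$

Hence $F\in\mathcal C$.

For unbounded $\mathcal I$, exhaust it by compact intervals, noting that $T$ does not depend on the interval. By Carathéodory's theorem, the certificates can be chosen with a fixed number of terms. Normalize each $\psi$. Integrating the trace over the first interval then bounds the coefficients of each $f$. A convergent subsequence gives a certificate on $\mathcal I$. □

## 6. Examples

**Example 15.** Draw $t$ exponents independently and uniformly from $\{0,\dots,D\}$, and let $0<\varepsilon<1$. Each of the fewer than $t^3$ forms $a_j+a_k-2a_i$ has modulus at most $\varepsilon D/t^3$ with probability at most $2\varepsilon/t^3+1/D$. So, with probability at least $1-2\varepsilon-t^3/D$, the exponents are distinct and $\delta\ge\varepsilon/t^3$. For such a support and any compact interval containing the origin, Theorem 3 gives an exact formulation of size

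$$
(mt/\varepsilon)^{O(1)}\log(2D),
$$

for every $m$ and all coefficient matrices. □

**Example 16.** Some condition on the support is needed in Theorem 4. The matrix

$$
\begin{bmatrix}(\theta-1)^2&\theta^n-1\\ \theta^n-1&n^2(1+\theta^{2n-2})\end{bmatrix}
$$

has at most five terms and is positive semidefinite for $\theta>0$. Its support contains the progression $0,1,2$.

Suppose that it is a sum of terms (2) on $(0,\infty)$, with the powers of $\theta$ taken from a set $T_0$. Since $0\le f\psi_1^2\le(\theta-1)^2$, each $f\psi_1$ vanishes at $\theta=1$ and has exponents in an interval of length two. If $T_0+T_0+T_0$ had a gap longer than two in $[0,n]$, the coefficients of $\sum f\psi_1\psi_2$ below the gap would add up to zero. For $\theta^n-1$, they add up to $-1$. Hence $|T_0|^3\ge n/2$, and $|T_0|$ cannot be bounded in terms of $m$ and $t$ alone. □

## 7. Conclusion

A one-parameter robust SDP problem has an exact formulation of size polynomial in $m/\delta$ and logarithmic in the degree, provided that its parameter interval satisfies Assumption 1(b). For most sparse supports of large degree, this is an exponential reduction in the dependence on the degree, with no conservatism. The reason is that, in the absence of approximate three-term progressions, a positive semidefinite sparse matrix polynomial can degenerate only near polynomially many points.

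The bound gives no saving for supports that contain or nearly contain a progression, and these include supports with two very close exponents. We have not optimized the polynomial in the bound, and we make no claim of numerical efficiency. Finding a small exponent set $T$ that still gives exactness is the natural next step toward computation.

## References

[1] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," arXiv:1806.08656.

[2] G. Averkov and C. Scheiderer, "Convex hulls of monomial curves, and a sparse positivstellensatz," arXiv:2303.03826.

[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. Philadelphia, USA: SIAM, 2001.

[4] W. Boehm, "Inserting new knots into B-spline curves," *Computer-Aided Design*, vol. 12, 1980.

[5] W. A. Coppel, *Dichotomies in Stability Theory*. Berlin, Germany: Springer, 1978.

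[6] H. Dette and W. J. Studden, "Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$," *Linear Algebra and its Applications*, vol. 345, 2002.

[7] H. Fawzi and J. Saunderson, "Lieb's concavity theorem, matrix geometric means, and semidefinite optimization," *Linear Algebra and its Applications*, vol. 513, 2017.

[8] F. Guo, "A correlative-sparse matrix Positivstellensatz under pointwise commutation with applications to polynomial matrix optimization," arXiv:2611.31784.

[9] Y. Oishi and Y. Isaka, "Exploiting sparsity in the matrix-dilation approach to robust semidefinite programming," Technical Report METR 2006-63, The University of Tokyo, 2006.

[10] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, 1996.

[11] C. Scheiderer, "Spectrahedral shadows," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, 2018.

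[12] C. Scheiderer, "Convex hulls of curves in $n$-space," arXiv:2410.02359.

[13] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Mathematical Programming*, vol. 107, 2006.
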